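# Rademacher Observations, Finite Precision, and Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A Rademacher observation, or rado, is a sum of label-signed examples over a hidden subset of a training sample. Rados were proposed as a way to learn without disclosing the examples. We determine how many random rados it takes to disclose them. Suppose that $m$ random examples are stored with $\ell$ bits each, at a precision per feature that is more than logarithmic, and that $n$ rados are released. We prove a sharp threshold at
$$\frac1n+\frac1\ell=\frac1m .$$
With slightly more rados, all the label-signed examples can be recovered exactly, even if there is a single feature. With slightly fewer, the rados carry a vanishing fraction of the information in any one example. This also locates the information-theoretic threshold of the hidden subset sum problem over the integers. The proof uses the polynomial method to confine the hidden subsets to a proper subspace. It then applies a structure theorem for the Boolean vectors of an arbitrary subspace, which we derive from the reverse Minkowski theorem.

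## 1 Introduction

We study one question:

> *How many random rados can be published before they give away the examples?*

Nock, Patrini and Friedman [19] introduced rados and showed that a linear classifier can be fitted from them alone; Nock [18] extended this to other losses. A rado sums the *edge vectors* $y_ix_i$ over a subset of the $m$ examples, and the subset is not released.

Section 7 of [19] offers three arguments that the edges are hard to recover. Fewer than $m$ rados give an underdetermined linear system. An example can be split in two without changing the rados. Some reconstruction problems are NP-hard. These arguments leave open what happens for a typical sample of known size once $n>m$, where only the secrecy of the subsets protects the data.

The answer must depend on precision. The rados occupy about $n\ell$ bits, and they are produced from $m\ell$ bits of data and $mn$ secret coin tosses. Recovering both therefore requires $n\ell\gtrsim m\ell+mn$. Sufficiency is much less clear. The map from data and coins to rados is bilinear, and such maps can lose a great deal of information: over $\mathbb F_2$, a product of two matrices determines its factors at best up to a change of basis.

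Our first contribution is that the counting bound is attained, with exact recovery and in every dimension, and that the transition is all-or-nothing. Our second is a tool of independent interest. Although the Boolean vectors of $\mathbb R^n$ span $2^{\Theta(n^2)}$ subspaces, only $2^{o(n^2)}$ subspaces are needed to account for all cases where a subspace contains exponentially many of them.

The closest earlier work is in cryptanalysis. With one feature, our problem is the integer version of the hidden subset sum problem of Nguyen and Stern [16], which is usually posed modulo a large integer. They gave a heuristic lattice attack, and Coron and Gini gave polynomial-time algorithms that use more samples [3, 4]. These analyses ask for numbers with order $m^2$ bits or more. A vector version has been used against federated learning [15].

Uniqueness theorems for factorizations with a binary factor [14, 26] need the product to have rank $m$, hence at least $m$ features. Its row space is then visible, and one can use the fact that the span of random sign vectors typically contains no further ones [11, 20]. Thresholds given by counting have been predicted by the replica method for other factorization problems [10]. To our knowledge, no sharp threshold was known for hidden subset sums of finite precision. Unlike [3, 4, 16], we make no claim about running time.

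Section 2 states the threshold. Section 3 extracts a subspace from the rados, and Section 4 goes from this subspace to the examples. Section 5 discusses the other side of the threshold. All proofs are in the Appendix (Section 7).

## 2 Rados and finite precision

Let $[m]=\{1,\dots,m\}$, and let logarithms be in base 2. For examples $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, put $e_i=y_ix_i$. The rado with signature $\sigma\in\{-1,1\}^m$ is $\sum_{i:\sigma_i=y_i}e_i$. Thus $n$ rados with independent uniform signatures are the columns of
$$\Pi=EU .$$
Here $E$ is the $d\times m$ matrix of edges, and $U$ is uniform in $\{0,1\}^{m\times n}$ and independent of $E$.

We write $u_1,\dots,u_m$ for the rows of $U$ and $R(U)$ for their span. For a matrix $B$ and a subspace $V$, we write $\operatorname{rk}(B\mid V)$ for the rank of the rows of $B$ modulo $V$.

**Definition 1.** Let $I_b=\mathbb Z\cap[-2^{b-1},2^{b-1})$ and $\ell=db$. A sample is *$K$-diffuse with precision $b$* if its edges are i.i.d. in $I_b^d$ and no value has probability above $K2^{-\ell}$.

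Throughout, the sample is $K$-diffuse for a fixed $K$. Limits are taken along any sequence of parameters with
$$m\to\infty,\qquad b/\log(md)\to\infty. \tag{1}$$
For instance, observations that are uniform on the integer points of $(-2^{b-1},2^{b-1})^d$ give a $3$-diffuse sample for large $m$, whatever the labelling rule.

Rados depend only on the edges, and their law ignores the order of the examples. The most one can recover is therefore the multiset of edges.

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$.*

*(i) If $\dfrac mn+\dfrac m\ell\le1-\varepsilon$, a decoder that is given only $\Pi,m,b,\varepsilon$ outputs the multiset $\{e_1,\dots,e_m\}$ with probability $1-o(1)$.*

*(ii) If $\dfrac mn+\dfrac m\ell\ge1+\varepsilon$ and $n=O(m)$, then the mutual information $I(e_i;\Pi)$ is $o(\ell)$ for every $i$. Any list of $2^{o(\ell)}$ vectors computed from $\Pi$ contains $o(m)$ of the edges in expectation.*

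(Proved in Subsections 7.7 and 7.8.) For $\ell>m$, the critical number of rados is
$$n^*=m\cdot\frac{\ell}{\ell-m}.$$
An attacker who knows $U$ needs about $m$ rados, so hiding $U$ multiplies this number by $\ell/(\ell-m)$. The factor is $3$ for records of $1.5m$ bits and $2$ for records of $2m$ bits, and it tends to $1$ for long records. It does not depend on how the $\ell$ bits are divided among the features.

## 3 From rados to subspaces

When $d=1$, the attacker sees a single point of the $m$-dimensional space $R(U)$. We show that this point already yields linearly many equations for $R(U)$. The tool is the polynomial argument behind the joints theorem, due to Guth and Katz [8] and simplified by Kaplan, Sharir and Shustin [13] and by Quilodrán [21]. We use it in the following form.

**Lemma 3.** *Let $D,v\ge1$ be integers and let $T\subset\mathbb R^N$ have fewer than $\binom{D+v}{v}$ points. One can assign to each $x\in T$ a subspace $\mathcal W(x)$ of dimension less than $v$, with the following property. The direction of any line lies in $\mathcal W(x)$ for all but at most $D$ of the points $x\in T$ on that line.*

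(Proved in Subsection 7.1.) We take $T$ to be the set of all possible products $EU$, which is small precisely when the counting bound holds with room to spare. Varying one entry of $E$ moves $EU$ along a line whose direction is given by a row of $U$.

**Lemma 4.** *Suppose that $m/n+m/\ell\le1-\varepsilon$ and $n=O(m)$. One can assign to each possible $\Pi$ a subspace $W(\Pi)\subseteq\mathbb R^n$ of codimension at least $\varepsilon n/2$, so that $R(U)\subseteq W(EU)$ with probability $1-o(1)$.*

(Proved in Subsection 7.2.)

## 4 From subspaces to examples

### 4.1 Boolean vectors in a subspace

The space $W(\Pi)$ may still contain exponentially many Boolean vectors. The next theorem limits how this can happen. We use the metric
$$\Delta(V,V')=\dim(V+V')-\dim(V\cap V').$$

**Theorem 5.** *Let $n$ be large and $\eta=C\log\log n/(\log n)^{1/3}$, for a suitable absolute constant $C$. There is a family $\mathcal F$ of at most $2^{\eta n^2}$ subspaces of $\mathbb R^n$ such that every subspace $W\subseteq\mathbb R^n$ contains a subspace $V_0(W)$ for which:*

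*(a) $W\cap\{0,1\}^n$ meets at most $2^{\eta n}$ cosets of $V_0(W)$;*

*(b) $\Delta(V_0(W),V)\le\eta n$ for some $V\in\mathcal F$.*

(Proved in Subsection 7.3.) The statement is false over $\mathbb F_2$, where every vector is Boolean. Its proof compares two quantities. A short integer vector costs little more than $n$ bits, while the orthogonality of two unrelated such vectors is worth order $\log n$ bits.

Rao and Yehudayoff [23] prove a similar anti-concentration property for inner products on the cube. Our conditioning step is a variant of the correlation reduction of Raghavendra and Tan [22].

The family $\mathcal F$ is small enough for a union bound over the randomness of $U$.

**Lemma 6.** *Fix $\varepsilon>0$ and let $m\le n=O(m)$. With probability $1-o(1)$, all subspaces $W\supseteq R(U)$ of codimension at least $\varepsilon m$ satisfy, uniformly,*
$$\operatorname{rk}(U\mid V_0(W))\ge m-o(m),\qquad |W\cap\{0,1\}^n|\le2^{\dim W-m+o(m)} .$$

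(Proved in Subsection 7.4.) An attacker can thus guess $U$ modulo $V_0(W(\Pi))$ at little cost, and then solve a linear system for almost all of $E$.

**Lemma 7.** *Under the hypotheses of Lemma 4, there is a set $\mathcal G_{b,\varepsilon}$ of pairs $(E,U)$, of probability $1-o(1)$, such that every matrix equals $EU$ for at most $2^{o(m\ell)}$ of these pairs. The set does not depend on the law of the edges.*

(Proved in Subsection 7.5.)

### 4.2 Exact recovery

We apply Lemma 7 to the leading bits of the data only. The remaining bits then eliminate all candidates whose row space is far from $R(U)$. Nearby candidates need a separate count.

**Lemma 8.** *Fix $\varepsilon\in(0,1/2)$ and let $n_1=\lceil(1+\varepsilon/4)m\rceil$. There are a constant $\gamma>0$ and a set $\mathcal R$ of rank-$m$ matrices, containing a fraction $1-o(1)$ of $\{0,1\}^{m\times n_1}$, with the following property. For all $U\in\mathcal R$ and $0\le k\le\gamma m$, at most $2^{(1+\varepsilon/2)km}$ matrices $U'\in\mathcal R$, counted up to row order, satisfy*
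$$\dim(R(U)+R(U'))=m+k .$$

(Proved in Subsection 7.6.) Such a candidate fits the data with probability at most $(K2^{-\ell})^k$. The constant $1+\varepsilon/2$ in the exponent is what allows $\ell$ to be barely larger than $m$.

> **Algorithm 1: Reconstruction from rados**
>
> **Input** $\Pi,m,b,\varepsilon$, with $m/n+m/\ell\le1-\varepsilon$ and $n=O(m)$;
>
> Step 1: let $c=\lceil\varepsilon b/4\rceil$;
>
> Step 2: search for $E'\in I_b^{d\times m}$ and $U'\in\{0,1\}^{m\times n}$ such that
> - $E'U'=\Pi$,
> - $(\lfloor E'/2^c\rfloor,U')\in\mathcal G_{b-c,\,\varepsilon/2}$,
> - the first $n_1$ columns of $U'$ form a matrix in $\mathcal R$;
>
> **Return** the columns of $E'$.

## 5 Rados below the threshold

Part (ii) of Theorem 2 follows from part (i). The matrix $\Pi=\sum_ie_iu_i$ is the position of a random walk after $m$ steps. By (i), the entropy of this walk grows at the largest possible rate until it nearly reaches its maximum. Entropy is concave in the number of steps [12], so later steps add almost nothing. Transitions of this kind are known for other noiseless inference problems [17].

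For $\ell\le m$, part (ii) applies to any linear number of rados. The cost of exact recovery can then be exponential.

**Lemma 9.** *Let $d=1$ and $b\ge2$, and let the edges be uniform in $I_b$. Any decoder recovers the multiset of edges with probability at most*
$$\tfrac12+n\sqrt{m\,(2^{b-m}+2^{-b})}.$$

(Proved in Subsection 7.9.) Hence uniform numbers of $\beta m$ bits are recovered from linearly many rados if $\beta>1$, and require exponentially many if $0<\beta<1$.

## 6 Conclusion

For diffuse data of sufficient precision, random rados determine the edges as soon as they have enough bits to encode both the edges and the hidden subsets. Before that point they say little about any one example.

Our results are asymptotic and assume that $m$ is known. They do not cover precision $b=O(\log(md))$, where the carries in a sum can hold a constant share of its bits. Algorithm 1 is an exhaustive search, and we do not know whether the threshold can be reached in polynomial time.

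## 7 Appendix — Proofs

Put $q=2^b$. We use three elementary facts.

**(F1)** An affine subspace of dimension $j$ contains at most $2^j$ Boolean vectors, since $j$ suitable coordinates determine its points [20].

**(F2)** For a fixed subspace $V$, a real $r>0$ and an integer $j\ge1$,
$$\Pr\big[\operatorname{codim}(V+R(U))\ge r\ \text{ and }\ \operatorname{rk}(U\mid V)\le m-j\big]\le(m2^{-r})^j .$$
Indeed, on this event $j$ of the rows $u_i$ lie in $V+\operatorname{span}(u_1,\dots,u_{i-1})$, a space of codimension at least $r$. By (F1), each does so with conditional probability at most $2^{-r}$.

**(F3)** Fix $U,U'$ and let $k=\operatorname{rk}(U\mid R(U'))$. Choose $k$ rows of $U$ that are independent modulo $R(U')$. If $EU=E'U'$ for some $E'$, then the $k$ corresponding edges are determined by the other $m-k$. This follows by reducing the equation modulo $R(U')$.

### 7.1 Proof of Lemma 3

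Let $T'\subseteq T$ be nonempty, and call a line *rich* if it contains more than $D$ points of $T'$. We claim that at some point of $T'$, the directions of the rich lines span fewer than $v$ dimensions.

Suppose not. A generic linear map to $\mathbb R^v$ is injective on $T'$ and sends the rich directions at each point to a spanning set. So we may assume that $N=v$.

Since $|T'|<\binom{D+v}v$, some nonzero polynomial of degree at most $D$ vanishes on $T'$. Take one, $f$, of least degree. It vanishes on every rich line, so its gradient vanishes on $T'$. By minimality, all its partial derivatives are zero. Thus $f$ is constant, and hence zero. This contradiction proves the claim.

Now remove the points of $T$ one at a time, each time choosing a point $x$ given by the claim. Let $\mathcal W(x)$ be the span of the rich directions at $x$ just before its removal. A line is rich at the removal of each of its points, except for the last $D$. ∎

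### 7.2 Proof of Lemma 4

Let $N=nd$, and let $T\subset\mathbb R^{d\times n}$ be the set of possible products $EU$. Then
$$|T|\le2^{m\ell+mn}\le q^{(1-\varepsilon)N}.$$
Take $v=\lceil(1-\varepsilon/2)N\rceil$ and $D=\lfloor q/(md)^2\rfloor$. By (1),
$$\binom{D+v}{v}\ge(D/N)^v=q^{(1-o(1))v}>|T|,$$
so Lemma 3 applies.

Let $u^{[a]}$ be the $d\times n$ matrix whose row $a$ is $u$ and whose other rows vanish. Set
$$W(\Pi)=\{u\in\mathbb R^n:\ u^{[a]}\in\mathcal W(\Pi)\text{ for all }a\in[d]\}.$$
Then $d\dim W(\Pi)\le v-1$, which gives the bound on the codimension.

Fix $a$, $i$ and $U$; we may assume that $u_i\ne0$. As $E_{ai}$ ranges over $I_b$ with the other entries fixed, $EU$ ranges over $q$ points of a line with direction $u_i^{[a]}$. Given the other edges, at most $Dq^{d-1}$ values of $e_i$ therefore have $u_i^{[a]}\notin\mathcal W(EU)$. These values have total probability at most $KD/q$. A union bound over $a$ and $i$ gives failure probability at most $K/(md)$. ∎

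### 7.3 Proof of Theorem 5

For a rational subspace $V$, let $L(V)=V\cap\mathbb Z^n$. Its *height* is $h(V)=\det L(V)$, with $h(\{0\})=1$. The following facts are standard (see [7, 25]).

- The number $h(V)^2$ is a positive integer, and $h(V^\perp)=h(V)$. Finitely many subspaces have height below any given bound.
- For rational $V'\subseteq V$, the projection of $L(V)$ onto $V'^\perp$ has determinant $h(V)/h(V')$. The duals of these projections are exactly the primitive sublattices of the dual lattice $L(V)^*$.

Write $P_V$ for the orthogonal projection onto $V$. Let $\sigma_1,\dots,\sigma_j\in(0,1]$ be the nonzero singular values of $P_{V'^\perp}P_V$, so that $j=\dim V-\dim(V\cap V')$. Put $F(V,V')=(\sum_i\sigma_i^2)^{1/2}$, which is symmetric when the dimensions agree. We have
$$h(V+V')\,h(V\cap V')\le h(V)\,h(V')\prod_i\sigma_i. \tag{2}$$
To see this, project onto $(V\cap V')^\perp$. The images of $L(V)$ and $L(V')$ generate a lattice of determinant $h(V)h(V')h(V\cap V')^{-2}\prod_i\sigma_i$, and this lattice has finite index in the image of $L(V+V')$.

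We also need the following result, in which $\tau=10(\log n+2)$.

**Reverse Minkowski theorem** [24]. *If a lattice $L$ has rank at most $n$ and all its sublattices have determinant at least $1$, then $\sum_{y\in L}e^{-\pi\tau^2\|y\|^2}\le3/2$.*

Set $s_0=\tau^2$, $s_1=2^{(\log n)^{1/3}}$ and $s=\sqrt2\,\tau s_1$. For large $n$ we have $s_0\le s_1$. Call a rational subspace $V$ *tame* if $h(V)\le s_0^n$ and
$$h(V)\le h(V')\,s_1^{|\dim V-\dim V'|}\quad\text{for all rational }V'\subseteq V\text{ and all rational }V'\supseteq V. \tag{3}$$

**Step 1: the subspace $V_0$.** Let $V_0=V_0(W)$ minimize $h(V)s_0^{-\dim V}$ over the rational subspaces of $W$, as in the canonical filtration of a lattice [7]. Comparison with $\{0\}$ gives $h(V_0)\le s_0^n$.

By minimality, every rank-$j$ sublattice of the projection of $W\cap\mathbb Z^n$ onto $V_0^\perp$ has determinant at least $s_0^j$. By the reverse Minkowski theorem, this projection has at most
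$$\tfrac32e^{\pi\tau^2n/s_0^2}\le2^{\eta n}$$
points of norm at most $\sqrt n$. This proves (a).

**Step 2: $V_0$ is close to a tame subspace.** Let $V_1$ minimize $h(V)s_1^{\dim V}$ over the rational $V\supseteq V_0$. Then $h(V_1)\le h(V_0)$ and
$$\dim V_1-\dim V_0\le n\log s_0/\log s_1 . \tag{4}$$
For $V'\supseteq V_1$, inequality (3) holds by minimality. For $V'\subseteq V_1$, we use in turn the minimality of $V_1$, inequality (2) and the minimality of $V_0$:
$$h(V_1)\le h(V'+V_0)\le h(V')\frac{h(V_0)}{h(V'\cap V_0)}\le h(V')\,s_0^{\dim V_0-\dim(V'\cap V_0)} .$$
The last exponent is at most $\dim V_1-\dim V'$. Hence $V_1$ is tame.

**Step 3: anti-concentration.** Let $D_V$ be the law on $L(V)$ with mass proportional to $e^{-\pi\|x\|^2/s^2}$. Let $V,V'$ be tame, and let $x\sim D_V$ and $w\sim D_{V'^\perp}$ be independent. We claim that
$$\Pr[\langle x,w\rangle=0]\le8/F(V,V'). \tag{5}$$

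By (3), all rank-$j$ sublattices of $L(V)^*$ and of $L(V'^\perp)^*$ have determinant at least $s_1^{-j}$. Let $\Lambda$ be the external orthogonal sum $L(V)\oplus L(V'^\perp)$. Applying the reverse Minkowski theorem to both factors gives
$$\sum_{y\in\Lambda^*}e^{-\pi s^2\|y\|^2/2}\le9/4 .$$

For $z=(x,w)$, write $2\langle x,w\rangle=z^\top Sz$, where $S$ is symmetric with nonzero eigenvalues $\pm\sigma_i$. For $|t|\le1$, Poisson summation gives
$$\Theta(t):=\sum_{z\in\Lambda}e^{-\pi z^\top(I+\mathrm itS)z/s^2}
=\frac{s^{\operatorname{rank}\Lambda}}{\det\Lambda}\prod_i(1+t^2\sigma_i^2)^{-1/2}\sum_{y\in\Lambda^*}e^{-\pi s^2y^\top(I+\mathrm itS)^{-1}y}.$$
The real part of $(I+\mathrm itS)^{-1}$ is $(I+t^2S^2)^{-1}\succeq I/2$. So the last sum has modulus at most $9/4$, and it is at least $1$ when $t=0$. Therefore
$$\big|\mathbb E\,e^{-2\pi\mathrm it\langle x,w\rangle/s^2}\big|=|\Theta(t)|/\Theta(0)\le\tfrac94e^{-t^2F(V,V')^2/4}.$$
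The function $a\mapsto\int_{-1}^1(1-|t|)e^{\mathrm ita}dt$ is nonnegative and equals $1$ at $0$. Integrating, the probability in (5) is at most $\frac94\cdot2\sqrt\pi/F(V,V')$, which proves the claim.

**Step 4: counting.** For each $v$, let $\mathcal F_v$ be a maximal set of tame $v$-dimensional subspaces with $F(V,V')\ge n^{1/4}$ for all distinct members.

Draw $V$ uniformly from $\mathcal F_v$, and let $p=\lceil20n\log s/\log n\rceil$. Given $V$, draw independently $x_1,\dots,x_p\sim D_V$ and $w_1,\dots,w_p\sim D_{V^\perp}$.

A centred discrete Gaussian of this form satisfies $\mathbb E\|x\|^2\le ns^2/(2\pi)$ [1]. Bounding entropy by cross-entropy with $D_{\mathbb R^n}$, each of the $2p$ vectors has entropy at most
$$\tfrac n2\log e+n\log(1+s)\le2n\log s .$$
By the chain rule,
$$\sum_{a,c\le p}I(x_a;w_c\mid x_{<a},w_{<c})=I(x_1,\dots,x_p;w_1,\dots,w_p)\le2pn\log s .$$
So for some $a$ and $c$, the variable $Z=(x_{<a},w_{<c})$ satisfies $I(x_a;w_c\mid Z)\le\frac1{10}\log n$.

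Let $\mu(z)=\max_{V'}\Pr[V=V'\mid Z=z]$. Given $Z=z$, the vectors $x_a$ and $w_c$ are surely orthogonal. Under the product of their conditional marginals, (5) shows that they are orthogonal with probability at most $\mu(z)+8n^{-1/4}$. Hence
$$I(x_a;w_c\mid Z=z)\ge-\log\big(\mu(z)+8n^{-1/4}\big).$$
By Markov's inequality, with probability at least $1/2$ we have $\mu(Z)\ge n^{-1/5}-8n^{-1/4}\ge1/n$. Each such value of $Z$ has probability at most $n/|\mathcal F_v|$, because $V$ is uniform. Thus
$$\tfrac12\log(|\mathcal F_v|/n)\le H(Z)\le4pn\log s=O\big(n^2/(\log n)^{1/3}\big).$$
The family $\mathcal F=\bigcup_v\mathcal F_v$ therefore has the required size.

**Step 5: proof of (b).** By maximality, some $V\in\mathcal F$ has $\dim V=\dim V_1$ and $F(V,V_1)<n^{1/4}$. Let $j=\Delta(V,V_1)/2$. If $j>n^{3/4}$, then (2) and the AM–GM inequality give
$$1\le s_0^{2n}(\sqrt n/j)^{j/2}\le s_0^{2n}n^{-j/8}.$$
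So $j\le\max\{n^{3/4},\,16n\log s_0/\log n\}$. Together with (4), this gives $\Delta(V_0,V)\le\eta n$. ∎

### 7.4 Proof of Lemma 6

Apply (F2) to every $V\in\mathcal F$, with $r=\varepsilon m/2$ and $j=\lceil\sqrt\eta\,m\rceil$. The total failure probability is at most $2^{\eta n^2}(m2^{-r})^j=o(1)$. Assume that there is no failure.

Given $W$, take $V_0=V_0(W)$ and $V$ from Theorem 5. Since $\dim(V+W)\le\dim W+\eta n$, the space $V+R(U)$ has codimension at least $r$. Hence $\operatorname{rk}(U\mid V)>m-j$, and
$$\operatorname{rk}(U\mid V_0)\ge\operatorname{rk}(U\mid V_0+V)\ge m-j-\eta n .$$
As $V_0+R(U)\subseteq W$, we get $\dim V_0\le\dim W-m+o(m)$. The bound on Boolean vectors now follows from Theorem 5(a) and (F1). ∎

### 7.5 Proof of Lemma 7

Let $\mathcal G_{b,\varepsilon}$ consist of the pairs $(E,U)$ such that:

1. $R(U)\subseteq W(EU)$;
2. $U$ satisfies the conclusion of Lemma 6 with parameter $\varepsilon/2$;
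3. each column of $U$ is the only Boolean vector with its image under $E$.

The first two conditions hold with probability $1-o(1)$. The third fails with probability at most $n2^mK2^{-\ell}=o(1)$, because $\ell\ge(1+\varepsilon)m$.

Fix $\Pi$ and let $V_0=V_0(W(\Pi))$. For a factorization of $\Pi$ in $\mathcal G_{b,\varepsilon}$, there are at most $2^{\eta nm}$ choices for the rows of $U$ modulo $V_0$. For each choice, fix a maximal independent set of these rows. It omits $o(m)$ indices, and the edges with these indices can be chosen in $2^{o(m\ell)}$ ways.

The equation $\Pi=EU$ modulo $V_0$ then determines the other edges, and condition 3 determines $U$. Since $n=O(\ell)$, the total count is $2^{o(m\ell)}$. ∎

### 7.6 Proof of Lemma 8

In this proof, write $n=n_1$ and $R=R(U)$. Choose constants $\zeta,\alpha,1/r,\beta,\gamma$ in this order, each small enough in terms of $\varepsilon$ and its predecessors, with $r$ an even integer.

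Let $\tilde U$ have rows $\tilde u_i=2u_i-\mathbf 1$. For $J\subseteq[m]$, let $R_J^+$ be spanned by $\mathbf 1$ and the $\tilde u_i$ with $i\in J$, and put $R^+=R^+_{[m]}$.

Let $\mathcal C$ be the set of vectors in $\{-1,0,1,2\}^n$ that differ from $\mathbf 0$ or from $\mathbf 1$ in at most $\zeta n$ places. For small $\zeta$, we have $|\mathcal C|\le2^{\varepsilon^2m/200}$.

For a function on $\{-1,1\}^m$, let $\mathbb E$ denote its uniform average and $\hat{\mathbb E}$ its average over the columns of $\tilde U$. We define $\mathcal R$ by four properties.

- **(R1)** $U$ has rank $m$, and every $W\supseteq R$ of dimension at most $(1+\gamma)m$ contains at most $2^{2\gamma m}$ Boolean vectors.
- **(R2)** Every $V$ of dimension $\kappa\le\varepsilon m/8$ that is spanned by elements of $\mathcal C$ has $\dim(V\cap R)\le\varepsilon\kappa/20$.
- **(R3)** Every affine function $f$ of at most $\beta m$ variables satisfies
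$$|\hat{\mathbb E}f^2-\mathbb Ef^2|\le\alpha\,\mathbb Ef^2,\qquad \big|\hat{\mathbb E}|f|-\mathbb E|f|\big|\le\alpha(\mathbb Ef^2)^{1/2}.$$
- **(R4)** For all $1\le p\le\varepsilon m/10$ and $B\in\{-1,1\}^{p\times n}$, some $J$ with $|J|\le2rp$ satisfies $\operatorname{rk}(B\mid R_J^+)\le\operatorname{rk}(B\mid R^+)+\alpha p$.

**Step 1: these properties hold with probability $1-o(1)$.** Property (R1) follows from (F2) with $V=\{0\}$ and from Lemma 6.

In (R2), the space $V+R$ has codimension at least $\varepsilon m/8$. By (F2), the failure probability is at most
$$\sum_{\kappa\ge1}|\mathcal C|^\kappa\,(m2^{-\varepsilon m/8})^{\varepsilon\kappa/20}=o(1).$$

Property (R3) follows from the usual net argument for restricted isometries [2]. For a fixed $f$ with $\mathbb Ef^2=1$, Bernstein's inequality gives both bounds with $\alpha/2$ in place of $\alpha$, except with probability $e^{-\Omega(\alpha^2n)}$. It suffices to take, for each support, a net whose mesh is a small multiple of $\alpha$. These nets have $e^{O(\beta m\log(1/\alpha\beta))}$ points in total.

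For (R4), consider the space of linear relations among the rows of $\tilde U$, the rows of $B$ and $\mathbf 1$. Take an integer basis of this space, and let the matrix $M$, with $m$ columns, record its coefficients on the rows of $\tilde U$. Put $j=\lfloor\alpha p\rfloor+1$, and greedily remove disjoint sets of $j$ independent columns from $M$.

If this stops with fewer than $r$ sets, let $J$ be their union. The other columns have rank at most $\alpha p$. The relations that involve no $\tilde u_i$ with $i\notin J$ then have codimension at most $\alpha p$, which gives (R4).

Otherwise there are $r$ such sets $J_1,\dots,J_r$, and we use a Halász-type bound [5, 9]. Let $M_i$ be the columns of $M$. For uniform $x\in\{-1,1\}^m$ and any $z$, Fourier inversion on the torus and Hölder's inequality give
$$\Pr[Mx=z]\le\prod_{a=1}^r\Big(\int\prod_{i\in J_a}\cos^r(2\pi\langle\xi,M_i\rangle)\,d\xi\Big)^{1/r}=\Big(2^{-r}\binom r{r/2}\Big)^{j}\le r^{-j/2}.$$
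The equality holds because linearly independent integer vectors produce independent uniform phases.

Some set $Q$ of $m+p+1$ columns already determines the space of relations. Fix $B$ and $Q$, and expose the columns of $\tilde U$ in $Q$. At least $\varepsilon m/8$ columns remain, and each must solve a prescribed equation $Mx=z$. So (R4) fails with probability at most
$$\sum_{p\ge1}2^{pn+n}\,r^{-\alpha p\varepsilon m/16}=o(1).$$

**Step 2: most rows can be matched.** Let $U,U'\in\mathcal R$ with $\operatorname{rk}(U'\mid R)=k\le\gamma m$. Say that a row of $U'$ is *matched* to $i$ if it is within Hamming distance $\zeta n$ of $u_i$ or of $\mathbf 1-u_i$.

By (R3), the rows of $\tilde U$ together with $\mathbf 1$ have pairwise inner products at most $\alpha n$ in absolute value. The same holds for $\tilde U'$. So each row is matched to at most one index, and each index to at most one row.

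We claim that at most $k/\alpha$ rows are unmatched. Otherwise, let $B$ consist of $p=\lfloor k/\alpha\rfloor+1$ unmatched rows of $\tilde U'$. By (R4), $\operatorname{rk}(B\mid R_J^+)\le2\alpha p$ for some $J$ with $|J|<\beta m-1$. By (R3) for $U'$, the operator norm of $B$ is at most $\sqrt{2n}$.

The squared distances from the rows of $B$ to $R_J^+$ therefore sum to at most $4\alpha pn$. Hence some row $y$, viewed as a function of the column, and some affine function $f$ of the variables in $J$ satisfy
$$\hat{\mathbb E}(y-f)^2\le4\alpha .$$
In particular $\hat{\mathbb E}(|f|-1)^2\le4\alpha$, and (R3) gives $\mathbb E(|f|-1)^2=O(\alpha)$.

The Friedgut–Kalai–Naor theorem [6] states that a $\{-1,1\}$-valued function within squared $L^2$ distance $\delta$ of an affine function is within squared distance $O(\delta)$ of some $\chi\in\{\pm1,\pm x_i\}$. Applied to the sign of $f$, it gives $\mathbb E(f-\chi)^2=O(\alpha)$. By (R3) again,
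$$\hat{\mathbb E}(y-\chi)^2=O(\alpha).$$
Since $y$ is nearly orthogonal to $\mathbf 1$, the function $\chi$ is not constant. As $\alpha$ is small compared with $\zeta$, the row $y$ is matched. This contradiction proves the claim.

**Step 3: the matched rows.** To a row $u'$ matched to $i$, associate $u'-u_i$ if it is close to $u_i$, and $u'+u_i$ if it is close to $\mathbf 1-u_i$. This vector belongs to $\mathcal C$ and equals $u'$ modulo $R$.

Let $V$ be the span of these vectors. Put $\kappa=\dim V$ and $k_1=\kappa-\dim(V\cap R)\le k$. If $\kappa>\varepsilon m/8$, then (R2) applied to a subspace of $V$ would give $k_1>\gamma m$. So (R2) applies to $V$ itself, and
$$(1-\varepsilon/20)\,\kappa\le k_1. \tag{6}$$
If $k=0$, then all rows are matched and $V=\{0\}$. Thus $U'$ is $U$ up to row order, as required. Assume from now on that $k\ge1$.

Given $V$ and $i$, we claim that at most $2^{(1+3\zeta)\kappa}$ rows can be matched to $i$ with their associated vector in $V$. By (F1), there are at most $2^\kappa$ of each of the two types. This suffices if $3\zeta\kappa\ge1$, or if there is no row of the second type.

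In the remaining case, $V$ contains a vector with at least $(1-\zeta)n$ nonzero entries. Differences between rows of one type have at most $2\zeta n$ nonzero entries. Any $\kappa$ of them cover fewer than $2n/3$ coordinates, so they cannot span $V$. Each type then has at most $2^{\kappa-1}$ rows, and the claim follows.

**Step 4: the count.** Let $p\le k/\alpha$ be the number of unmatched rows. We specify $U'$, up to row order, through the following choices.

1. The numbers $\kappa$ and $p$ and the unmatched indices: at most $(m+1)^{p+2}$ choices.
2. A basis of $V$ in $\mathcal C$, then the matched rows: at most $|\mathcal C|^\kappa2^{(1+3\zeta)\kappa m}$ choices. By (6), this is at most $2^{k_1n}$ when $3\zeta\le\varepsilon/20$.
3. A set of $k-k_1$ unmatched rows that, together with $R+V$, span $R+R(U')$: at most $2^{(k-k_1)n}$ choices.
4. The other unmatched rows, which lie in $R+R(U')$: at most $2^{2\gamma mp}$ choices, by (R1).

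For $\gamma\le\alpha\varepsilon/10$ and large $m$, the product is at most $2^{(1+\varepsilon/2)km}$. ∎

### 7.7 Proof of Theorem 2(i)

By keeping at most $\lceil2m/\varepsilon\rceil$ rados and then halving $\varepsilon$, we may assume that $n=O(m)$. Both $n$ and $\ell$ are at least $(1+\varepsilon)m$. We analyse Algorithm 1.

Write $\bar E=\lfloor E/2^c\rfloor$. Its columns are $K$-diffuse with precision $b-c$, and for large $m$,
$$\frac mn+\frac m{d(b-c)}\le1-\frac\varepsilon2 .$$
By Lemmas 7 and 8, the true pair $(E,U)$ passes Step 2 with probability $1-o(1)$. We show that, with probability $1-o(1)$, every pair $(E',U')$ that passes has the correct edges.

*Distant pairs.* If $E'U'=EU$, the entries of $\bar E'U'-\bar EU$ lie in $(-m,m)$. By Lemma 7, $U'$ therefore belongs to a list that depends only on $(\bar E,U)$ and has size at most
$$(2m)^{nd}\,2^{o(m\ell)}=2^{o(m\ell)} .$$
Consider a member $U'$ of this list with $\operatorname{rk}(U\mid R(U'))>\gamma m$. If $E$ is uniform, then by (F3) and the randomness of the low bits, $U'$ fits $\Pi$ with conditional probability at most $2^{-cd\gamma m}$.

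The actual law of $E$ is at most $K^m$ times the uniform law. So a distant pair passes with probability at most
$$K^m\,2^{o(m\ell)}\,2^{-\varepsilon\gamma m\ell/4}=o(1).$$

*Nearby pairs.* Let $U_1$ and $U_1'$ consist of the first $n_1$ columns of $U$ and $U'$. Deleting columns does not increase the relative rank, so it remains to treat $k=\operatorname{rk}(U_1\mid R(U_1'))\le\gamma m$. Both matrices have rank $m$, so $\dim(R(U_1)+R(U_1'))=m+k$.

Condition on $U_1\in\mathcal R$. By Lemma 8 and (F3), a pair with $1\le k\le\gamma m$ passes with probability at most
$$\sum_{k\ge1}\big(2^{(1+\varepsilon/2)m}K2^{-\ell}\big)^k\le\sum_{k\ge1}\big(K2^{-\varepsilon m/2}\big)^k=o(1).$$
If $k=0$, Lemma 8 shows that $U_1'$ is a row permutation of $U_1$. Since $U_1$ has rank $m$ and $E'U_1'=EU_1$, the matrix $E'$ is a column permutation of $E$. ∎

### 7.8 Proof of Theorem 2(ii)

Adding rados only increases the information. So we may assume that $n\ge m/2$, which preserves the hypothesis for large $m$.

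Let $\Pi_j=\sum_{i\le j}e_iu_i$ and $G(j)=H(\Pi_j)$. Then
$$G(j)-G(j-1)=I((e_1,u_1);\Pi_j),$$
and this is nonincreasing in $j$ by data processing. Each entry of $\Pi$ takes at most $mq$ values, so
$$G(m)\le nd\log(mq)=(1+o(1))\,n\ell .$$

Fix a small $\delta>0$ and let $m_0=\lfloor(1-\delta)n\ell/(n+\ell)\rfloor$. Then $m_0\to\infty$ and $m_0\le m/(1+\varepsilon)$. Let $E_0$ and $U_0$ be the matrices for the first $m_0$ examples. Part (i) applies to them, so Fano's inequality gives
$$H(E_0\mid\Pi_{m_0})\le\log m_0!+1+o(m_0\ell)=o(m_0\ell).$$
Each column of $U_0$ is determined by $E_0$ and its rado, except with probability at most $K2^{m_0-\ell}=o(1)$. Hence $H(U_0\mid E_0,\Pi_{m_0})=o(m_0n)$.

Since $H(E_0,U_0)\ge m_0(\ell-\log K+n)$, we obtain $G(m_0)\ge(1-\delta-o(1))n\ell$. It follows that
$$I(e_1;\Pi)\le\frac{G(m)-G(m_0)}{m-m_0}\le(\delta+o(1))\,\frac{1+\varepsilon}{\varepsilon}\cdot\frac nm\cdot\ell .$$
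As $\delta$ is arbitrary and $n=O(m)$, this proves $I(e_1;\Pi)=o(\ell)$.

Finally, suppose that a list of $2^{o(\ell)}$ vectors computed from $\Pi$ contains $e_1$ with probability $\rho$. It contains an independent copy of $e_1$ with probability at most $2^{-\ell+o(\ell)}$. By data processing,
$$I(e_1;\Pi)\ge\rho\,(\ell-o(\ell))-1,$$
so $\rho=o(1)$. The same holds for every edge by symmetry. ∎

### 7.9 Proof of Lemma 9

Given the edges, let $\nu$ be the law of a uniformly random subset sum of $e_2,\dots,e_m$. For $v\in\{-1,0,1\}^{m-1}$, let $g_v$ be the law of $\sum_{i\ge2}v_ie_i$ over the random edges. Taking $v$ to be the difference of two independent uniform Boolean vectors, we have
$$\mathbb E\sum_z(\nu(z)-\nu(z+1))^2=\mathbb E_v\big[2g_v(0)-g_v(1)-g_v(-1)\big].$$

The bracket equals $2$ if $v=0$, and it vanishes if $v$ has exactly one nonzero entry. Otherwise $g_v$ has two uniform convolution factors, so its increments are at most $q^{-2}$ in absolute value. The expectation is thus at most $4\cdot2^{-m}+2q^{-2}$.

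At most $mq$ values of $z$ contribute to the sum. By the Cauchy–Schwarz inequality, the expected total variation distance between $\nu$ and its shift by one is at most
$$\delta=\sqrt{m(2^{b-m}+2^{-b})}.$$
Flipping the last bit of $e_1$ is an involution that preserves the law of the sample and changes the multiset of edges. On average, it moves the conditional law of $\Pi$ by at most $n\delta$ in total variation. The success probabilities of a decoder on a sample and on its flip therefore sum, on average, to at most $1+n\delta$. ∎
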